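# The Exact Regret of Learning Rate Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Staged-RandQL (Tiapkin et al., 2023) explores an episodic Markov Decision Process (MDP) by randomizing the learning rates of an ensemble of Q-learners. With horizon $H$, $S$ states, $A$ actions and $T$ episodes, its known regret bound is $\tilde O(\sqrt{H^5SAT})$, whereas the minimax rate is $\sqrt{H^3SAT}$. We prove that the worst-case regret of the unmodified algorithm is $\tilde\Theta(\sqrt{H^4SAT})$ once $T$ exceeds $H^2SA$ by polylogarithmic factors. We then prove that no ensemble size and no joint distribution of the learning rates achieves a smaller power of $H$ uniformly over time. The lower bound comes from a *detection delay*: an optimistic estimate cannot react quickly to a small drop in its targets, and these delays add up along the horizon. The argument applies to general optimistic update rules that see only their scalar targets.

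## 1 Introduction

Model-free reinforcement learning estimates optimal Q-values without storing a transition model. Its basic algorithm, Q-learning, averages targets built from the current value estimates at the next step. Old targets are biased and must be forgotten, but forgetting them wastes samples. We study what this costs in the regret of an episodic MDP.

For exploration by bonuses, Jin et al. (2018) use learning rates of order $H/n$. They obtain regret $\tilde O(\sqrt{H^5SAT})$ with Hoeffding bonuses and $\tilde O(\sqrt{H^4SAT}+\sqrt{H^9S^3A^3})$ with Bernstein bonuses. The minimax lower bound is $\Omega(\sqrt{H^3SAT})$ (Jin et al., 2018; Domingues et al., 2021). Zhang et al. (2020) attain it for large $T$ by variance reduction, and Li et al. (2021) sharpen the guarantee to $\tilde O(\sqrt{H^3SAT}+H^6SA)$.

Posterior sampling (Osband et al., 2013) is the main alternative to bonuses. Tiapkin et al. (2023) make it model-free by drawing the learning rates from Beta distributions and maximizing over an ensemble. They prove the bound $\tilde O(\sqrt{H^5SAT})$ for Staged-RandQL, and conjecture that adding variance reduction would give the optimal rate. Wang et al. (2025) obtain the same $\tilde O(\sqrt{H^5SAT})$ bound with more frequent policy updates. These works leave open how much of the loss is due to the analysis, and whether better learning rates could remove the rest.

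The closest lower bound we know is that of Li et al. (2024). They show that synchronous discounted Q-learning is suboptimal with constant or rescaled linear learning rates. Peng (2026) uses their constant-rate bound in the asynchronous setting. These results concern estimation error under particular schedules, and do not cover regret or general learning rates.

Our contributions are the following.

- An upper bound $\tilde O(\sqrt{H^4SAT})$ for Staged-RandQL with its original tuning, valid for every $T$ (Theorem 1).
- A matching lower bound for optimistic algorithms that update each Q-value from its own targets and can evaluate a deterministic chain (Theorem 2). This determines the regret of Staged-RandQL (Corollary 1).
- A lower bound of the same order for every distribution of the learning rates, with no assumption of optimism or accuracy (Theorem 3).

## 2 Setting

We consider an MDP with $S$ states, $A$ actions, steps $h\in[H]$ and a fixed initial state $s_1$. The transitions $p_h(s,a)$ are unknown. The rewards $r_h(s,a)\in[0,1]$ are deterministic and known.

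**Policy & value functions.** We write $V^\pi_h$ for the value of a policy, $V_h^\star,Q_h^\star$ for the optimal values, and $pf$ for the mean of $f$ under $p$. Thus $Q_h^\star=r_h+p_hV^\star_{h+1}$ and $V^\star_{H+1}=0$.

**Learning problem.** A *rule* reads targets $Y_1,Y_2,\ldots\ge0$. After $n\ge 0$ of them it outputs $U_n\ge0$, a function of $Y_1,\dots,Y_n$ and of a random seed.

A *local algorithm* has one rule per step, which may depend on $S,A,H,T$. Each triple $(s,a,h)$ runs its own copy with an independent seed. When visited in episode $t$, the copy reads $\overline V^t_{h+1}(s^t_{h+1})$. If the triple was visited $n$ times before episode $t$, then
$$\overline Q^t_h(s,a)=r_h(s,a)+U_n,\qquad \overline V^t_h(s)=\max_a\overline Q^t_h(s,a),\qquad \overline V^t_{H+1}=0 .$$
The policy $\pi^t$ is greedy, with ties broken by a fixed order. The memory and running time of a rule are unrestricted.

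**Regret.** The regret is $\mathfrak R^T=\sum_{t=1}^T\big(V_1^\star(s_1)-V_1^{\pi^t}(s_1)\big)$.

**Additional notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We fix $c_0=10^{-7}$, and write $\Phi$ for the standard normal distribution function.

## 3 Upper Bound for Randomized Q-learning

### 3.1 Concept

The noise created by random learning rates scales with the empirical variance of the targets, so it acts as a Bernstein bonus. The difficulty is that this variance includes the errors of the value estimates, which vary across states and are not monotone in time. We control both kinds of variation with one recursion on the squared errors.

### 3.2 Algorithm

Staged-RandQL is a local algorithm. Its rule cuts the targets into stages of lengths $e_k=\lfloor(1+1/H)^kH\rfloor$, $k\ge0$. The initial output is the prior value $2(H-h)$. (The source writes $H-h-1$ in places; we number the steps from $1$.)

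The output changes only at the end of a stage. By Lemma 3 of Tiapkin et al. (2023), a stage with targets $Y_1,\dots,Y_e$ produces
$$U=\max_{j\in[J]}\Big\{2(H-h)W_0^j+\sum_{i=1}^eW_i^jY_i\Big\},\qquad W^j\overset{\text{i.i.d.}}{\sim}\mathrm{Dir}\Big(\frac{n_0}\kappa,\frac1\kappa,\dots,\frac1\kappa\Big).\tag{1}$$
The learning rates of a stage affect nothing until that stage ends. Hence the vectors $W^j$ are independent of $Y_1,\dots,Y_e$.

For $\delta\in(0,1)$ we allow any tuning with
$$\kappa\ge2\log(2SAHT^2/\delta),\qquad n_0\ge10^4\kappa,\qquad J\ge12\log(2SAHT/\delta).\tag{2}$$
The tuning in Theorem 1 of the source satisfies (2).

### 3.3 Regret bound

Put $\iota=\log(HSAT(J+1)/\delta)$ and $\Lambda=(\kappa\iota+n_0)\log_2(4T)$. Both are polylogarithmic for the original tuning. Define
$$\mathbb V=\max_\pi\mathbb E_\pi\sum_{h=1}^H\mathrm{Var}_{p_h(s_h,a_h)}(V^\star_{h+1}).$$

**Theorem 1.** *Under (2), with probability at least $1-3\delta$, Staged-RandQL satisfies*
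$$\mathfrak R^T\le C\Big(\sqrt{\mathbb V\,H^2SAT\Lambda}+H^3SA\Lambda\Big)\qquad\text{and}\qquad\mathfrak R^T\le C\sqrt{H^4SAT\Lambda}.$$

The proof is in Appendix B.

**Discussion.** Theorem 1 gains a factor $\sqrt H$ over Tiapkin et al. (2023) and Wang et al. (2025). It has the leading term of Bernstein Q-learning without the additive term $\sqrt{H^9S^3A^3}$. It is also smaller than the variance-reduced bound of Li et al. (2021) when $T\ll H^8SA$.

## 4 Lower Bounds for Randomized Q-learning

### 4.1 Concept

We first give the intuition. Suppose that the targets have variance of order $H$, which is possible at order $H$ steps simultaneously. If their mean drops by $\gamma$, a rule needs about $H/\gamma^2$ samples to notice. Until then an optimistic rule must keep its output at the old level.

A state value falls only after all $A$ actions have noticed the drop, and the episodes are shared among $S$ states. The drop therefore takes $HSA/\gamma^2$ episodes to move back one step, and $H^2SA/\gamma^2$ episodes to cross the horizon.

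With $\gamma\approx\sqrt{H^2SA/T}$, a succession of order $H$ such drops does not reach the first steps in time. A noisy branch is then overvalued by about $H\gamma$ throughout the run, and is preferred to a better deterministic branch.

### 4.2 Assumptions

We use either of two forms of optimism, each required of the rule at every step $h$.

**Assumption 1 (Optimism under drift).** Let each $Y_i$ be generated from $U_0,\dots,U_{i-1}$ and from randomness independent of the seed. Suppose that the conditional mean of $\min(Y_i,H-h)$, given the earlier targets and outputs, is always at least $\mu$. Then $\mathbb P(\min_{n\le T}U_n<\mu)\le\delta$.

**Assumption 2 (Monotonicity and i.i.d. optimism).** For every seed, $U_n$ is nondecreasing in each target. If the targets are i.i.d. from a law on $[0,H-h]$ with mean $\mu$ and fewer than $S$ atoms, then $\mathbb P(\min_{n\le T}U_n<\mu)\le\delta$.

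Assumption 2 consists of the two properties used in the optimism proof of the source. Staged-RandQL satisfies both assumptions (Lemma 1).

Adding large constants to all values makes an algorithm optimistic without changing its actions. We therefore need a normalization. The *$\rho$-chain* is the one-state MDP with reward $0$ at steps $1,2$ and reward $\rho$ at steps $3,\dots,H$, in which only action $1$ is available at step $2$.

**Definition 1.** A local algorithm is *$\Delta$-accurate* if the following holds on every $\rho$-chain, $\rho\in[0,1]$. With probability at least $3/4$, there is $n\le T/2$ such that $\overline Q^{n+1}_2(s_1,1)\le(H-2)\rho+\Delta$.

Our last result needs none of these assumptions. It concerns the following class.

**Definition 2.** A *learning rate scheme* with prior reward $r_0\ge1$ is a local algorithm with rules
$$U_n=\max_{j}\Big\{W^j_{n,0}\,r_0(H-h)+\sum_{i=1}^nW^j_{n,i}Y_i\Big\}.\tag{3}$$
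For each $n$, the $W^j_n$ are finitely many probability vectors determined by the seed. Their joint law is arbitrary, but is the same at every step.

The class allows learning rates that are dependent across time and across the ensemble, arbitrary stages and resets, and re-injection of the prior. It contains RandQL and Staged-RandQL with any $\kappa$, $n_0$ and $J$.

### 4.3 Regret bounds

Throughout this section $H\ge8$, $S\ge4$ and $A\ge2$. For $\delta\le(10H^2SA)^{-3}$, define
$$\Delta=c_0\min\Big\{H,\sqrt{H^4SA\log(1/\delta)/T}\Big\}.\tag{4}$$

**Theorem 2.** *Consider a local algorithm in either of the following cases:*

*(a) Assumption 1 holds;*

*(b) Assumption 2 holds, $S\ge48H$ and $T\le c_0S^3A$.*

*There is an MDP, not depending on the algorithm, on which with probability at least $9/10$,*
$$\overline V^t_2(s_1)\ge V^\star_2(s_1)+2\Delta\qquad\text{for all }t\le T.$$
*If the algorithm is also $\Delta$-accurate, then $\mathfrak R^T\ge T\Delta/2$ on this MDP with probability at least $1/2$.*

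**Corollary 1.** *Let $\delta\le(10H^2SA)^{-3}$, assume (2), and let $T\ge CH^2SA\Lambda^2$. On some MDP, Staged-RandQL has $\mathfrak R^T\ge c\sqrt{H^4SAT}$ with probability at least $1/2$.*

**Theorem 3.** *Let $S\ge6H^2$ and $H^2SA\le T\le c_0S^3A$. For every learning rate scheme there are an MDP and an integer $t\in[T,(HSA)^C]$ such that*
$$\mathbb E\,\mathfrak R^t\ge\frac c{r_0}\sqrt{H^4SAt}.$$

The proofs are in Appendices C and D.

**Discussion.** Fix $\alpha>0$ and an integer $k\ge1$. Apply Theorem 3 with $A=2$, $S=H^{k+3}$, $T=\lfloor c_0S^3A\rfloor$ and $H$ large. It follows that no learning rate scheme with polylogarithmic $r_0$ can guarantee
$$\mathbb E\,\mathfrak R^t=\tilde O\big(H^{2-\alpha}\sqrt{SAt}+H^kSA\big)\quad\text{for all }t\le T_{\max},$$
even when tuned to $S,A,H$ and the budget $T_{\max}$.

Staged-RandQL with $\delta=1/T_{\max}$ has this guarantee with $\alpha=0$, by Theorem 1. In this sense it is an optimal learning rate scheme. Variance reduction achieves $\alpha=1/2$ (Li et al., 2021), so tuning the learning rates cannot replace it.

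## 5 Conclusion

The tabular guarantee of Tiapkin et al. (2023) can be improved by exactly $\sqrt H$, up to logarithms. The remaining factor $\sqrt H$ is inherent in learning rate randomization. Two questions remain.

**Very long runs.** For $T\gg S^3A$, our lower bound needs Assumption 1 and accuracy. We do not exclude that some other rule is minimax optimal after a burn-in of that length.

**Beyond scalar targets.** Sampled-RandQL and the algorithm of Wang et al. (2025) pass several numbers between steps, so they are not local in our sense. It would be useful to know which additional information removes the delay.

# Appendix

## A Optimism and Detection Delay

### A.1 Optimism

The next lemma extends the optimism result of the source to drifting targets. Like Agrawal and Jia (2017), we use the Berry–Esseen theorem. For a standardized sum of independent variables, the distribution function differs from $\Phi$ by at most the sum of the standardized third absolute central moments (van Beek, 1972).

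**Lemma 1.** *Under (2), Staged-RandQL satisfies Assumptions 1 and 2 at level $\delta/(SAH)$.*

*Proof.* Monotonicity is clear from (1), so it suffices to check Assumption 1. We may assume $0<\mu\le H-h$. The initial output then exceeds $\mu$.

Fix a stage of length $e\le T$, and set
$$z_0=2-\frac\mu{H-h},\qquad z_i=\frac{\min(Y_i,H-h)-\mu}{H-h},\qquad\Sigma=n_0z_0^2+\sum_{i=1}^ez_i^2 .$$
Then $|z_i|\le1\le z_0$ for $i\ge1$. For $\lambda\in(0,1/4]$, the product $\prod_{i\ge1}(1-\lambda z_i)$ has mean at most $1$. Also $\log(1-x)\ge-x-\frac23x^2$ for $|x|\le1/4$. Markov's inequality gives, with probability at least $1-\exp(-\kappa/2)$,
$$-\sum_{i\ge1}z_i\le\frac23\lambda\sum_{i\ge1}z_i^2+\frac\kappa{2\lambda}.$$
Take a union bound over $\lambda=\sqrt{3\kappa/(4N)}$ for $N=n_0+1,\dots,n_0+T$. One such $N$ lies between $\sum_{i\ge1}z_i^2$ and $\Sigma+1$. Hence, with probability at least $1-T\exp(-\kappa/2)$,
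$$-\sum_{i\ge1}z_i\le\tfrac2{\sqrt3}\sqrt{\kappa(\Sigma+1)}\le1.2\sqrt{\kappa\Sigma}.$$

Condition on targets satisfying this bound. Represent a Dirichlet vector by normalized independent Gamma variables $G_0,\dots,G_e$. An ensemble member has value at least $\mu$ whenever $X=\sum_{i\ge0}G_iz_i\ge0$. The variance of $X$ is $\Sigma/\kappa$, and its mean is at least $-1.2\sqrt{\Sigma/\kappa}$.

Split each $G_i$ into independent Gamma variables of shapes $\alpha\le1$. By Cauchy–Schwarz, each piece has third absolute central moment at most $\sqrt{\alpha(3\alpha^2+6\alpha)}\le3\alpha$. The Berry–Esseen error is therefore at most
$$3z_0\sqrt{\kappa/\Sigma}\le3\sqrt{\kappa/n_0}\le0.03 .$$
Thus $\mathbb P(X\ge0)\ge1-\Phi(1.2)-0.03\ge1/12$.

There are at most $T$ stages. The total failure probability is at most $T^2\exp(-\kappa/2)+T\exp(-J/12)\le\delta/(SAH)$. ∎

### A.2 Detection delay

The following change of measure is in the spirit of lower bounds for change-point detection (Lai, 1998).

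**Lemma 2.** *Fix a local algorithm, a triple $(s,a,h)$, integers $0\le t_0\le t_1\le T$ and $b\ge0$, and functions $f,f'$ from states to $[0,H-h]$. Let $q$ be a distribution with the same support as $p=p_h(s,a)$, and put $\chi=\sum_{s'}p(s')^2/q(s')$. Suppose that either*

*(a) Assumption 1 holds and $qf'\ge pf$; or*

*(b) Assumption 2 holds, $p$ has fewer than $S$ atoms, and the law of $f'$ under $q$ stochastically dominates the law of $f$ under $p$.*

*Let $\mathcal E$ be the event that both of the following hold:*

1. *$\overline V^t_{h+1}\ge f$ for $t\le t_0$, and $\overline V^t_{h+1}\ge f'$ for $t_0<t\le t_1$.*
2. *For some $t\le t_1$, the triple is visited at most $b$ times in episodes $t_0+1,\dots,t-1$, and $\overline Q^t_h(s,a)<r_h(s,a)+pf$.*

*Then $\mathbb P(\mathcal E)\le\sqrt{\chi^b\delta}$. If $q=p$, then $\mathbb P(\mathcal E)\le\delta$.*

*Proof.* Call a visit to the triple *old* if it occurs by episode $t_0$. Call the first $b$ visits in episodes $t_0+1,\dots,t_1$ *new*. Let $\widetilde{\mathbb P}$ be the law of the run in which new visits use $q$ instead of $p$. We first show $\widetilde{\mathbb P}(\mathcal E)\le\delta$.

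In case (a), feed the rule its actual targets as long as the visits are old or new and condition 1 has held so far. Afterwards, or once the run ends, feed it the constant $H-h$. The function $\overline V^t_{h+1}$ is determined before the transition at step $h$ is drawn. Each truncated target therefore has conditional mean at least $pf$. On $\mathcal E$, some output on this sequence is below $pf$, so Assumption 1 applies.

In case (b), generate the $i$-th transition by a quantile transform of an independent uniform variable $\omega_i$. Order the states by $f'$ at new visits and by $f$ otherwise. Let $X_i$ be the $\omega_i$-quantile of the law of $f$ under $p$. The $X_i$ are i.i.d., independent of the seed, and have mean $pf$. Under condition 1, $Y_i\ge X_i$ at every old or new visit. By monotonicity, $\mathcal E$ implies that some output on $(X_i)$ is below $pf$, so Assumption 2 applies.

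Finally, $d\mathbb P/d\widetilde{\mathbb P}$ is a product of at most $b$ factors $p(s')/q(s')$. Each has conditional second moment $\chi\ge1$ under $\widetilde{\mathbb P}$. Cauchy–Schwarz gives the claim. ∎

Take $q=p$, $t_0=t_1=T$ and $f=f'=V^\star_{h+1}$. A union bound and backward induction give
$$\mathbb P\big(\overline Q^t_h\ge Q_h^\star\ \text{for all }t\le T,\ h\in[H]\big)\ge1-HSA\delta.\tag{5}$$
This holds under Assumption 1. It also holds under Assumption 2 if every transition has fewer than $S$ atoms.

## B Proof of the Upper Bound

We combine the stage counting of Zhang et al. (2020) with total-variance arguments of the kind used by Azar et al. (2017) and Zhang et al. (2021). Define
$$\zeta^t_h=(\overline V^t_h-V^\star_h)(s^t_h),\qquad g^t_h=V_h^\star(s^t_h)-Q_h^\star(s^t_h,a^t_h),$$
$$\varepsilon^t_h=V^\star_{h+1}(s^t_{h+1})-p_hV^\star_{h+1}(s^t_h,a^t_h).$$
Since the policy is greedy, $(\overline Q^t_h-Q^\star_h)(s^t_h,a^t_h)=\zeta^t_h+g^t_h$. All estimates lie in $[0,2H]$. By Lemma 1 and (5), all $\zeta^t_h$ are nonnegative with probability at least $1-\delta$.

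### B.1 Concentration

Fix a deterministic $\lambda\in(0,1/(256H)]$. Identify a completed stage $\sigma$ at step $h$ with its set of $e$ episodes, and condition on its targets. Let $\bar Y$ be their mean. Put $z_i=Y_i-\bar Y$ and $z_0=2(H-h)-\bar Y\in[0,2H]$.

An ensemble member exceeds $\bar Y+u$ exactly when $\sum_{i\ge0}G_i(z_i-u)>0$, with the Gamma variables of Lemma 1. This is impossible for $u>2H$. For $u\in[0,2H]$, apply Chernoff's bound together with $-\log(1-x)\le x+x^2$, valid for $|x|\le1/2$. The probability $P$ of the event satisfies
$$\begin{aligned}\kappa\log P&\le\lambda\big(n_0(z_0-u)-eu\big)+\lambda^2\Big(n_0(z_0-u)^2+\sum_{i\ge1}z_i^2+eu^2\Big)\\&\le\lambda\Big(3n_0H+\lambda\sum_{i\ge1}z_i^2-\frac{eu}2\Big).\end{aligned}$$
So, except with probability $J\exp(-\iota)$,
$$e(U-\bar Y)\le2\lambda\sum_{i\ge1}z_i^2+2\kappa\iota/\lambda+6n_0H.$$

Successive transitions from a triple are i.i.d., and $\exp(x-x^2)\le1+x$ for $|x|\le1/2$. So, except with probability $\exp(-\iota)$,
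$$\sum_{t\in\sigma}\varepsilon^t_h\le\lambda\sum_{t\in\sigma}(\varepsilon^t_h)^2+\iota/\lambda.$$

Let $\bar\zeta_\sigma$ be the mean of $\zeta^t_{h+1}$ over $\sigma$, and put $D_\sigma=\sum_{t\in\sigma}(\zeta^t_{h+1}-\bar\zeta_\sigma)^2$. Each target equals $p_hV^\star_{h+1}(s,a)+\varepsilon^t_h+\zeta^t_{h+1}$, so $\sum_{i\ge1} z_i^2\le2D_\sigma+2\sum_{t\in\sigma}(\varepsilon^t_h)^2$.

Take a union bound over at most $HSAT$ stages. With probability at least $1-\delta$, every stage produces a Q-value satisfying
$$\overline Q_h(s,a)-Q^\star_h(s,a)\le\bar\zeta_\sigma+b_\sigma,\tag{6}$$
where
$$|\sigma|b_\sigma=4\lambda D_\sigma+5\lambda\sum_{t\in\sigma}(\varepsilon^t_h)^2+3\kappa\iota/\lambda+6n_0H.$$

Put $E=\sum_{t,h}(\varepsilon^t_h)^2$ and $G=\sum_{t,h}g^t_h$. One episode contributes at most $H^3$ to $E$, with conditional mean at most $\mathbb V$. It contributes at most $H^2$ to $G$, with conditional mean equal to its regret.

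For $X\in[0,1]$ we have $\mathbb E\exp(X)\le\exp(2\mathbb EX)$ and $\mathbb E\exp(-X)\le\exp(-\mathbb EX/2)$. Applying these conditionally and using Markov's inequality gives, with probability at least $1-\delta$,
$$E\le2\mathbb VT+H^3\iota,\qquad\mathfrak R^T\le2G+2H^2\iota.\tag{7}$$

### B.2 Regret bound

*Proof of Theorem 1.* Work on the three events above. With sums over the completed stages at step $h$, define
$$Z_h=\sum_t\zeta^t_h,\qquad Z^{(2)}_h=\sum_t(\zeta^t_h)^2,\qquad D_h=\sum_\sigma D_\sigma,\qquad B_h=2H^2SA+\sum_\sigma|\sigma|b_\sigma,$$
and let $B=\sum_hB_h$.

Put $\theta=(1+1/H)^2$, so that $e_{k+1}\le\theta e_k$ and $\theta^H\le8$. The value produced by $\sigma$ is used in at most $\theta|\sigma|$ visits. At each step, at most $HSA$ visits use an initial value. Thus (6) gives
$$Z_h+\sum_tg^t_h\le\theta(Z_{h+1}+B_h).$$
Unrolling this recursion yields
$$G\le8B,\qquad\max_hZ_h\le8B.\tag{8}$$

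For a visit that uses $\sigma$, we have $\zeta^t_h\le\min(2H,\bar\zeta_\sigma+b_\sigma)$, and hence $(\zeta^t_h)^2\le\bar\zeta_\sigma^2+4Hb_\sigma$. Moreover, $|\sigma|\bar\zeta_\sigma^2=\sum_{t\in\sigma}(\zeta^t_{h+1})^2-D_\sigma$. The same counting gives
$$Z^{(2)}_h\le\theta\big(Z^{(2)}_{h+1}-D_h+4HB_h\big).$$
Multiply by $\theta^{h-1}$ and sum over $h$. The squared errors telescope, leaving $\sum_hD_h\le32HB$.

There are at most $M=H^2SA\log_2(4T)$ completed stages. By the definition of $b_\sigma$,
$$B\le128\lambda HB+5\lambda E+3M\kappa\iota/\lambda+8Mn_0H.$$
The first term is at most $B/2$. Choose $\lambda=\min\{1/(256H),\sqrt{M\kappa\iota/(\mathbb VT)}\}$. Then (7) and (8) give
$$\mathfrak R^T+\max_hZ_h\le C\Big(\sqrt{\mathbb VH^2SAT\Lambda}+H^3SA\Lambda\Big).\tag{9}$$

It remains to bound $\mathbb V$. Write $m_h=p_hV^\star_{h+1}(s_h,a_h)\le V^\star_h(s_h)$. For any policy,
$$\begin{aligned}\mathbb E_\pi\sum_h\big(V^\star_{h+1}(s_{h+1})^2-m_h^2\big)&\le\mathbb E_\pi\sum_h\big(V^\star_h(s_h)^2-m_h^2\big)\\&\le2H\,\mathbb E_\pi\sum_h\big(V^\star_h(s_h)-m_h\big)=2HV_1^\star(s_1).\end{aligned}$$
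Hence $\mathbb V\le2H^2$. The second bound of the theorem follows from (9) if $T\ge H^2SA\Lambda$, and from $\mathfrak R^T\le HT$ otherwise. ∎

## C Proofs for Optimistic Rules

### C.1 Construction

Put $L=\log(1/\delta)$, $K=\lfloor H/4\rfloor$, $\ell=H-2K-2$, and
$$R=\Big\lceil\max\Big\{8H,\,125\sqrt{T/(SAL)}\Big\}\Big\rceil,\qquad\tau=\frac1{4R},\qquad\gamma=\frac{\ell\tau}4 .$$
Then $K\ge H/8$, $\ell\ge H/4$ and $R\ge32K$.

A *gadget* is a set of states labelled by positions $x\in[-1,1]$. A state is *active* if $|x|<1/4$. At steps $3,\dots,2K+2$, an active state moves from $x$ to $x+\xi$, whatever the action. In all other situations the state stays fixed. The reward is $(1+x)/2$ during the last $\ell$ steps and zero before.

- **Case (a).** The positions are $-1,0,1$. The increment $\xi$ equals each of $\pm1$ with probability $1/(256K)$, and is zero otherwise.
- **Case (b).** The positions are the $6R-1$ multiples of $\tau$ in $(-3/4,3/4)$. The increment is $\tau\nu$ clipped to $[-1/2,1/2]$. Here $\nu$ is an integer with $\mathbb P(\nu=n)\propto\exp(-\eta|n|)$, and $\eta=16\tau\sqrt K\le1$.

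We have $\mathbb E\nu^2=1/(2\sinh^2(\eta/2))\le2/\eta^2$. So in both cases $\xi$ is symmetric with variance at most $1/(128K)$. In particular, $V^\star_h(x)=\ell(1+x)/2$ for $3\le h\le2K+3$.

The hypotheses of Theorem 2 ensure that a gadget has at most $S-1$ states. The MDP consists of $s_1$ and as many disjoint gadgets as fit. Leftover states are absorbing with zero reward. The gadgets occupy at least $S/2$ states, and at least a quarter of these are active. The number of active states is therefore $m\ge S/8$.

At step $1$ the agent stays in $s_1$. At step $2$, action $1$ stays in $s_1$ forever, while every other action leads to a uniform active state. The reward in $s_1$ is zero at steps $1,2$ and $(\ell/2+\Delta)/(H-2)$ afterwards. Thus
$$Q_2^\star(s_1,1)=\ell/2+\Delta,\qquad Q_2^\star(s_1,a)=\ell/2\quad(a\ne1).$$
Every transition has fewer than $S$ atoms.

### C.2 Lower bounds on the value estimates

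For $0\le d\le2K$, define
$$\psi_d(x)=\Big(1-16x^2-\frac d{8K}\Big)_+$$
on gadget states, and $\psi_d=0$ elsewhere. This function vanishes on inactive states and is $8$-Lipschitz in $x$. For $0\le k\le K$, let
$$f_{d,k}=V^\star_{2K+3-d}+\gamma(d+1-k)_+\,\psi_d .$$
We will show that $f_{d,k}$ bounds the estimate at step $2K+3-d$ from below during the $k$-th block of episodes.

**Lemma 3.** *Let $1\le d\le2K$, $1\le k\le\min(d,K)$ and $h=2K+3-d$. Let $s$ be active and $p=p_h(s,a)$. The functions $f=f_{d-1,k-1}$ and $f'=f_{d-1,k}$ take values in $[0,H-h]$, and $pf\ge f_{d,k}(s)$. There is a distribution $q$ as in the corresponding case of Lemma 2, with $\chi\le\exp(48K/R^2)$.*

*Proof.* Put $j=d+1-k\in[1,2K]$. Then
$$f=V^\star_{h+1}+\gamma j\psi_{d-1},\qquad f'=f-\gamma\psi_{d-1},\qquad\gamma j\le\ell/256 .$$
On active states $f\le5\ell/8+\ell/256\le H-h$, and elsewhere $f=f'=V^\star_{h+1}$. This proves the claim on the ranges.

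The variance bound gives
$$\mathbb E\psi_{d-1}(x+\xi)\ge\Big(1-16x^2-\frac{16}{128K}-\frac{d-1}{8K}\Big)_+=\psi_d(x).$$
Hence $pf\ge f_{d,k}(s)$.

In case (a), obtain $q$ by moving mass $\tau/4\le1/(512K)$ from position $-1$ to position $1$. Then $qf'=pf'+\gamma\ge pf$. Also,
$$\chi-1=\sum(p-q)^2/q\le2(\tau/4)^2\cdot512K=4K/R^2 .$$

In case (b), obtain $q$ by replacing $\nu$ with $\nu+1$. Under this coupling the next position $y$ either increases by $\tau$ or is unchanged.

- If it increases, note that $f'$ has slope at least $\ell/2-8\gamma j\ge\ell/4$. So $f'(y+\tau)\ge f'(y)+\gamma\ge f(y)$.
- If it is unchanged, then $|\xi|=1/2$. So $y$ is inactive and $f'(y)=f(y)$.

This proves stochastic domination. The likelihood ratio between $\nu$ and $\nu+1$ lies in $[\exp(-\eta),\exp(\eta)]$, and so does $p/q$. Therefore
$$\chi-1\le(\exp(\eta)-1)^2\le3\eta^2=48K/R^2 .\qquad∎$$

### C.3 Regret bound

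*Proof of Theorem 2.* Cut the episodes into $K$ consecutive blocks of length at most $N=\lceil T/K\rceil$. Let $b=\lfloor R^2L/(144K)\rfloor$. Then
$$\chi^b\le\delta^{-1/3},\qquad b\ge\frac{R^2L}{160K}\ge6L,\qquad bA\ge\frac{6N}m .$$
For the last inequality, if $T\ge K$ then $6N/m\le96T/(KS)$, and the definition of $R$ suffices. If $T<K$ then $N=1$.

The transition matrix restricted to active states is symmetric and substochastic, and inactive gadget states never move. Given the earlier episodes, a fixed active state is therefore visited at a fixed step with probability at most $1/m$. Its number of visits in a block is dominated by $\mathrm{Bin}(N,1/m)$. By Chernoff's bound, it exceeds $bA$ with probability at most $2^{-bA}\le\delta$.

We exclude the following events:

1. Optimism (5) fails.
2. An active state is visited more than $bA$ times in one block at one of the steps $3,\dots,2K+2$.
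3. The event of Lemma 2 occurs for some $d,k,s,a$ in Lemma 3, where $(t_0,t_1]$ is block $k$.
4. The event of Lemma 2 occurs at $(s_1,a,2)$ for some $a\ne1$, with $q=p$, $t_0=t_1=T$ and $f=f'=f_{2K,K}$.

Their total probability is at most
$$HSA\delta+2K^2S\delta+2K^2SA\delta^{1/3}+A\delta\le H^2SA\,\delta^{1/3}\le1/10 .$$

We claim that, outside these events,
$$\overline V^t_{2K+3-d}\ge f_{d,k}\quad\text{for all }0\le d\le2K,\ k\in[K],\text{ and }t\text{ in blocks }1,\dots,k.\tag{10}$$
We use induction on $d$. Since $f_{d,k}$ is nonincreasing in $k$, it suffices to treat $t$ in block $k$. Optimism covers all states that are not active and all $k>d$, including the base case $d=0$.

Now let $s$ be active, $k\le d$ and $h=2K+3-d$. Some action $a$ is played at most $b$ times at $(s,h)$ in block $k$. The induction hypothesis is condition 1 of Lemma 2, so condition 2 must fail. Throughout the block,
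$$\overline V^t_h(s)\ge\overline Q^t_h(s,a)\ge pf_{d-1,k-1}\ge f_{d,k}(s).$$
This proves (10).

Over the active states, $x$ has mean zero and $16x^2$ has mean at most $1/3$. So $\psi_{2K}$ has mean at least $3/4-1/3\ge1/3$. Using (10) and the exclusion of event 4, for all $t\le T$ and $a\ne1$,
$$\overline Q^t_2(s_1,a)\ge\frac\ell2+\frac{\gamma K}3\ge\frac\ell2+\frac{H^2}{1536R}\ge\frac\ell2+3\Delta.\tag{11}$$
The last step uses $R\le250\max\{H,\sqrt{T/(SAL)}\}$. This is the first assertion.

After step $2$, the state $s_1$ is visited only when action $1$ was chosen. Indexed by its number of plays, the Q-value of that action therefore evolves exactly as on a $\rho$-chain with the same seeds.

If the algorithm is $\Delta$-accurate, then with probability at least $3/4$ this sequence is at most $\ell/2+2\Delta$ at some index $n\le T/2$. By (11), action $1$ is then played at most $n$ times. Every other episode has regret $\Delta$. The two events hold together with probability at least $3/4-1/10>1/2$. ∎

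*Proof of Corollary 1.* Assumption 1 holds by Lemma 1. The proof of (9) is unchanged if some actions are unavailable, so it applies to a $\rho$-chain, where $\mathbb V=0$.

With probability at least $1-3\delta$, it gives $\sum_t\zeta^t_2\le CH^3SA\Lambda$. Some $n\le T/2$ then satisfies
$$\zeta_2^{n+1}\le2CH^3SA\Lambda/T\le c_0\sqrt{H^4SA/T}\le\Delta,$$
by the hypothesis on $T$. The algorithm is thus $\Delta$-accurate, and Theorem 2(a) applies. ∎

## D Proof for Arbitrary Learning Rates

We show that a scheme which is far from optimistic, or far from accurate, has large regret on a simpler MDP. Every other scheme is covered by Theorem 2.

*Proof of Theorem 3.* Take $\delta=(10H^2SA)^{-3}$ and define $\Delta$ by (4). Since $T\ge H^2SA$,
$$\Delta\ge c_0\sqrt{H^4SA/T}.\tag{12}$$
Put $\epsilon=\Delta/(2H^2)$ and $\epsilon'=\Delta/(2r_0H)$.

**Case 1: insufficient optimism.** Suppose there is a law on $[0,1]$, with mean $\mu$ and fewer than $S$ atoms, whose i.i.d. samples make the rule at step $H-1$ satisfy
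$$\mathbb P\Big(\min_{n\le T}U_n<\mu-\epsilon\Big)>\delta .$$
In particular $\mu>\epsilon$.

Build an MDP that stays in $s_1$ until step $H-1$ and pays a reward, depending only on the state, at step $H$ alone. At step $H-1$, action $1$ leads to a random state whose reward has the given law. All other actions lead to one further state with reward $\mu-\epsilon$.

By (3), the estimates at step $H$ are exact. So action $1$ reads i.i.d. targets, and the Q-values of the other actions never fall below $\mu-\epsilon$. With probability more than $\delta$, action $1$ is abandoned forever after at most $T$ plays. For $t=\lceil16H^4T/(c_0\delta)^2\rceil\le(HSA)^C$, inequality (12) gives
$$\mathbb E\,\mathfrak R^t\ge\delta\epsilon t/2\ge\sqrt{H^4SAt}.$$

**Case 2: insufficient accuracy.** On a $\rho$-chain, at a step $h\ge3$, formula (3) reads
$$r_0(H-h+1)-\overline Q_h=(r_0-\rho)+\min_j\sum_{i\ge1}W^j_{n,i}\big(r_0(H-h)-Y_i\big).$$
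This recursion is positively homogeneous in $r_0-\rho$. By induction, the greedy actions are the same for all $\rho<r_0$. The output at step $2$ after $n$ plays therefore has the form
$$(H-2)\big(\rho+(r_0-\rho)\Gamma_n\big),\tag{13}$$
where $\Gamma_n\in[0,1]$ depends only on the seeds. The formula is also true when $\rho=r_0$.

Let $n_1=\lfloor T/2\rfloor$ and $\Gamma=\min_{n\le n_1}\Gamma_n$. Suppose that $\mathbb P(\Gamma>\epsilon')>1/4$.

Build an MDP whose first step leads uniformly to one of $H^2$ decision states, whatever the action. Each decision state has two absorbing successors of its own. At step $2$:

- Action $1$ pays $0$ and enters the first successor, which pays $1/(H-2)$ per step.
- Action $2$ pays $1-\epsilon'$ and enters the second successor, which pays nothing.
- Other actions stay in the decision state and earn nothing.

Action $1$ is optimal, and every other action loses at least $\epsilon'$. By (13), the minimal Q-values of actions $1$ and $2$ over play counts $n\le n_1$ are
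$$1+\big(r_0(H-2)-1\big)\Gamma^{(1)}\qquad\text{and}\qquad1-\epsilon'+r_0(H-2)\Gamma^{(2)},$$
where $\Gamma^{(1)},\Gamma^{(2)}$ are independent copies of $\Gamma$.

By symmetry, the event $\{\Gamma^{(1)}\le\Gamma^{(2)},\ \Gamma^{(2)}>\epsilon'\}$ has probability at least $1/8$. On this event the first minimum is strictly smaller than the second. Action $1$ then cannot be played more than $n_1$ times before action $2$ has been played more than $n_1$ times. So at least $n_1$ of the first $2n_1$ decisions at this state are suboptimal.

In $t=H^2T$ episodes, the number of visits to a decision state is binomial with integer mean $T$. It is at least $T$ with probability at least $1/2$, independently of the seeds. By (12),
$$\mathbb E\,\mathfrak R^t\ge H^2\cdot\frac12\cdot\frac18\cdot\frac T3\cdot\epsilon'\ge\frac{c_0}{96r_0}\sqrt{H^4SAt}.$$

**Case 3: neither case holds.** Let $\beta_h=(H+1-h)H\epsilon$. Formula (3) makes sense for all real targets, so we may replace the rule at step $h$ by
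$$U'_n(y_1,\dots,y_n)=U_n(y_1-\beta_{h+1},\dots,y_n-\beta_{h+1})+\beta_h .$$
By induction, the new algorithm has Q-values $\overline Q^t_h+\beta_h$. It takes the same actions and has the same regret.

The new rules are monotone. The weights on the targets sum to at most one, so $U'_n(y)\ge U_n(y)+H\epsilon$. For $h<H$, dividing targets and outputs by $H-h$ turns the original rule at step $h$ into the rule at step $H-1$. Since Case 1 fails, the new rules satisfy Assumption 2. At step $H$ that assumption is immediate.

Since Case 2 fails, $\Gamma\le\epsilon'$ with probability at least $3/4$. On this event, (13) shows that the new algorithm reaches an error of at most $r_0H\epsilon'+\beta_2\le\Delta$ on any $\rho$-chain within $T/2$ plays. It is therefore $\Delta$-accurate.

Finally, $S\ge6H^2\ge48H$, so Theorem 2(b) applies. With (12) it gives
$$\mathbb E\,\mathfrak R^T\ge\frac{T\Delta}4\ge\frac{c_0}4\sqrt{H^4SAT}.\qquad∎$$
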